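# Smooth Nonlinear TD Learning without Strong Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Temporal-Difference (TD) learning with a smooth nonlinear approximator is usually analyzed as a nonconvex-strongly-concave minimax problem. Strong concavity requires the covariance of the gradient features to have all eigenvalues at least $\mu>0$, which fails for typical neural networks. Without it, general minimax theory gives an $O(\varepsilon^{-6})$ sample complexity. We show that TD learning with a bounded dual set does not need this assumption. With $d$ parameters and an arbitrary covariance, our first algorithm is single-loop, reads one transition per step, and reaches an $\varepsilon$-stationary point with $O(d\varepsilon^{-4})$ transitions. Our second algorithm transports its momentum as the features change. It needs $O(\sqrt d\,\varepsilon^{-4})$ transitions, and $O(\sqrt{d/\mu}\,\varepsilon^{-3})$ when $\mu>0$. Run on a replay buffer, either algorithm needs only $\tilde O(d\varepsilon^{-2})$ transitions. We prove a matching lower bound on a strongly concave instance, so a singular covariance costs at most a logarithmic factor in samples.

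## 1 Introduction

Policy evaluation estimates the value function of a policy from observed transitions. For smooth nonlinear approximators, Maei et al. (2009) proposed minimizing a generalized mean squared projected Bellman error (MSPBE). By duality, this becomes a stochastic minimax problem

$$\min_{\theta\in\Theta}\max_{\omega\in\Omega}\ \{F(\theta,\omega):=\mathbb E f(\theta,\omega;\xi)\}.\tag{1}$$

Qiu et al. (2020) solve (1) with two single-loop momentum algorithms, which use $O(\varepsilon^{-4})$ and $O(\varepsilon^{-3})$ samples.

Their analysis assumes that $K_\theta=\mathbb E[\nabla V_\theta(s)\nabla V_\theta(s)^\top]$ satisfies $K_\theta\succeq\mu I$ on all of $\Theta$, and the bounds grow polynomially in $1/\mu$. For a neural network, however, $K_\theta$ is singular whenever there are more parameters than states, an output weight vanishes, or two hidden units coincide. Problem (1) is then only concave in $\omega$. This raises a question:

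*Does nonlinear TD learning need strong concavity, and how many transitions does it take without it?*

TD learning has a property that general minimax problems lack: $K_\theta$ is the dual curvature, and it also bounds the covariance of the dual noise. Flat directions therefore carry little noise. The main challenge is that these directions move with $\theta$. An error stored in the momentum can be harmless when it is made and harmful a few steps later. There are three contributions.

- We give a single-loop algorithm that forgets its momentum at a rate tied to the speed of $\theta$. It keeps the $\varepsilon^{-4}$ rate when $\mu=0$ and has the $\varepsilon^{-3}$ rate when $\mu>0$.
- We reduce the dimension factor from $d$ to $\sqrt d$ by transporting the momentum from the old features to the new ones. Both algorithms use $O(d)$ memory, and $d$ in their rates can be replaced by an effective dimension.
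- When transitions may be reused, we show that the optimal sample complexity is $\tilde\Theta(d\varepsilon^{-2})$ for $\varepsilon\lesssim d^{-1/2}$. General nonconvex-concave problems need $\Omega(\varepsilon^{-4})$ samples already for $d=1$.

**Table 1.** Sample complexities for (1) with bounded $\Omega$. Under our normalization, $d\le1/\mu$ whenever $\mu>0$. Stationarity measures vary between works (see Section 4.1).

| Method | $\mu>0$ | $\mu=0$ |
|---|---|---|
| Qiu et al. (2020) | $\mathrm{poly}(1/\mu)\,\varepsilon^{-3}$ | – |
| SAPD+ (X. Zhang et al., 2022) | $\mu^{-2}\varepsilon^{-3}$ | $\varepsilon^{-6}$ |
| VR-SPDE (see S. Zhang et al., 2026) | $\mu^{-3/2}\varepsilon^{-3}$ | $\varepsilon^{-6}$, by regularization |
| Algorithm 1 | $d\mu^{-1/2}\varepsilon^{-3}$ | $d\varepsilon^{-4}$ |
| Algorithm 2 | $\sqrt{d/\mu}\,\varepsilon^{-3}$ | $\sqrt d\,\varepsilon^{-4}$ |
| Either algorithm with replay | $\tilde O(d\varepsilon^{-2})$ | $\tilde O(d\varepsilon^{-2})$ |

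**Related Work.** The finite-sample analyses of nonlinear gradient TD by Wai et al. (2019) and Xu and Liang (2021) also assume nonsingularity. Na and Lee (2026) study singular regimes with linear approximation. Lower bounds for general minimax problems are given by Zhou (2026) and S. Zhang et al. (2026) in the strongly concave case, and by Wu et al. (2026) and Song and Xu (2026) in the concave case.

For least squares with fixed features, Bach and Moulines (2013) used the link between noise and curvature to obtain rates free of $\mu$. Frostig et al. (2015) combined this link with streaming variance reduction. Our problem differs in that a nonconvex player moves the features in response to the noise.

We borrow recursive momentum from Cutkosky and Orabona (2019), the moving proximal center from J. Zhang et al. (2020), and step-dependent batch sizes from Arjevani et al. (2020). Our transport is analogous to parallel transport in Riemannian variance reduction (H. Zhang et al., 2016). Here the metric is unknown, so we use a stochastic Neumann series, as in Agarwal et al. (2017). The replay analysis uses a variance argument familiar from Antos et al. (2008). For general weakly convex losses, the corresponding uniform bound of Davis and Drusvyatskiy (2022) has order $n^{-1/4}$, while ours has order $n^{-1/2}$.

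**Notation.** We write $z=(\theta,\omega)$, and $h^\theta,h^\omega$ for the two blocks of a vector $h$. Also, $\|v\|_A^2=v^\top Av$, and $\mathcal P$ is Euclidean projection. The letter $C$ denotes absolute constants that may change between lines.

## 2 Policy Evaluation with Singular Feature Covariance

Let $\xi=(s,r,s')$ be a random transition, $\rho\in[0,1)$ the discount factor, and $V_\theta$ an approximator with $\theta\in\Theta\subseteq\mathbb R^d$. Define

$$\delta_\theta=r+\rho V_\theta(s')-V_\theta(s),\qquad \phi_\theta=\nabla V_\theta(s),\qquad g_\theta=\mathbb E[\delta_\theta\phi_\theta],\qquad K_\theta=\mathbb E[\phi_\theta\phi_\theta^\top].$$

The MSPBE is half the squared $L^2$ norm of the projection of the Bellman error onto the span of the features. It equals $\frac12g_\theta^\top K_\theta^+g_\theta$, where $K_\theta^+$ is the pseudoinverse. The sample objective in (1) is

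$$f(\theta,\omega;\xi)=\delta_\theta\,\phi_\theta^\top\omega-\tfrac12(\phi_\theta^\top\omega)^2.$$

## 3 Problem Formulation

We seek stationary points of $J(\theta)=\max_{\omega\in\Omega}F(\theta,\omega)$ for a bounded convex set $\Omega$. This function equals the MSPBE wherever $K_\theta^+g_\theta\in\Omega$. If $\Omega$ is a ball around the origin, the zeros of $J$ are exactly the TD fixed points. The maximizer need not be unique, and $J$ need not be differentiable. Transitions are i.i.d. unless stated otherwise.

**Remark 1.** A bounded $\Omega$ is also needed to apply the theorems of Qiu et al. to this objective. Since $\nabla_\omega F=g_\theta-K_\theta\omega$, their Lipschitz assumption holds on $\Theta\times\mathbb R^d$ only if $K_\theta$ is constant. Proposition 5 shows that no guarantee free of $\mu$ exists for $\Omega=\mathbb R^d$.

## 4 Single-Loop Algorithm without Strong Concavity

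Fix $\varepsilon\in(0,1]$ and a number $\mu\ge0$ with $K_\theta\succeq\mu I$ on $\Theta$. The choice $\mu=0$ is always allowed. Put $m=\mu+\varepsilon^2$ and $L=11$.

Both algorithms keep an averaged iterate $z$, an estimate $q$ of $\nabla F(z)$, and an auxiliary iterate $\tilde z$. The auxiliary iterate takes regularized descent-ascent steps. With $a=q+\nabla f(\tilde z;\xi)-\nabla f(z;\xi)$, define

$$\mathrm{Step}(\tilde z;z,q,\xi)=\Big(\mathcal P_\Theta\big(\tilde\theta-\gamma[a^\theta+2L(\tilde\theta-\theta)]\big),\ \mathcal P_\Omega\big(\tilde\omega+\eta[a^\omega-\varepsilon^2\tilde\omega]\big)\Big).$$

The rates depend on an effective dimension. Let $d_\varepsilon\in[1,2/m]$ be any known number with

$$d_\varepsilon\ge\sup_{\theta\in\Theta}\operatorname{tr}\big[K_\theta(K_\theta+\varepsilon^2I)^{-1}\big].$$

The assumptions below give $\operatorname{tr}K_\theta\le1$, so $d_\varepsilon=\min\{d,2/m\}$ is always valid. Any bound on the rank of $K_\theta$, such as the number of states, can replace $d$.

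**Algorithm 1.** Choose $\tilde z_0=z_0\in\Theta\times\Omega$. Let $q_0$ be the mean of $\lceil d_\varepsilon/\varepsilon^2\rceil$ stochastic gradients at $z_0$. For $t=0,\dots,T-1$, draw one transition $\xi$ and set:

1. $\tilde z_{t+1}=\mathrm{Step}(\tilde z_t;z_t,q_t,\xi)$.
2. $z_{t+1}=z_t+\nu(\tilde z_t-z_t)$.
3. $c_t=\min\{1,\ c+\|\theta_{t+1}-\theta_t\|/\sqrt m\}$.
4. $q_{t+1}=\nabla f(z_{t+1};\xi)+(1-c_t)\big(q_t-\nabla f(z_t;\xi)\big)$.

Line 3 discards old information as fast as the flat directions of $K_\theta$ can change.

### 4.1 Theoretical Results

**Assumptions.** We normalize all bounds to one.

**Assumption 1 (Convex Sets).** The sets $\Theta$ and $\Omega$ are nonempty, closed and convex, and $\Omega$ lies in the unit ball.

**Assumption 2 (Smooth Approximator).** Rewards satisfy $|r|\le1$. For every state and all $\theta\in\Theta$, the quantities $|V_\theta|$, $\|\nabla V_\theta\|$ and $\|\nabla^2V_\theta\|$ are at most one, and $\nabla^2V_\theta$ is $1$-Lipschitz in $\theta$.

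Our upper bounds use only the resulting bounds on $\delta_\theta$, $\phi_\theta$ and their derivatives. A general bound $B\ge1$ and dual radius $R\ge1$ are therefore handled by dividing $\phi$, $\omega$ and $\delta$ by $B$, $R$ and $BR$, respectively.

**Convergence Metric.** Each $F(\cdot,\omega)$ is $L$-smooth (Appendix A), so $J$ is $L$-weakly convex. Let

$$\hat\theta=\arg\min_{x\in\Theta}\{J(x)+L\|x-\theta\|^2\},$$

and let $\hat\omega$ maximize $F(\hat\theta,\cdot)$ over $\Omega$. Define

$$\mathfrak N(z)^2=\|\theta-\hat\theta\|^2+\|\omega-\hat\omega\|_{K_{\hat\theta}}^2.\tag{2}$$

Any two maximizers differ by a null vector of $K_{\hat\theta}$, so (2) is well defined. The quantity $2L\|\theta-\hat\theta\|$ is the gradient norm of the Moreau envelope, the standard measure for nonconvex-concave problems. The second term is the mean squared error of the dual prediction $\phi_{\hat\theta}^\top\omega$.

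**Remark 2 (Comparison of Metrics).** Qiu et al. use the primal gradient mapping together with the Euclidean dual error. If $\mu>0$, then $\|\omega-\hat\omega\|\le\mathfrak N/\sqrt\mu$ and the maximizer is $C/\mu$-Lipschitz in $\theta$. Their metric, evaluated with the exact gradient and a unit step, is then at most $C\mathfrak N/\mu$.

**Convergence Analysis.** In both algorithms, $\eta$ is a sufficiently small absolute constant, $\gamma=\eta m$, and $T=\lceil1/(\nu\varepsilon^2)\rceil$.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $c=\varepsilon^2/d_\varepsilon$ and $\nu=\eta^2\varepsilon\sqrt m/d_\varepsilon$. Then*

$$\frac1T\sum_{t<T}\mathbb E\,\mathfrak N(z_t)^2\le C\varepsilon^2,\tag{3}$$

*and the number of transitions used is*

$$O\left(\frac{d_\varepsilon}{\sqrt{\mu+\varepsilon^2}}\ \varepsilon^{-3}\right).$$

**Remark 3.** The two sides share their averaging and momentum weights, and their step ratio is $\gamma/\eta=\mu+\varepsilon^2$. This ratio stays bounded away from zero as $\varepsilon\to0$ only if $\mu>0$. For $\mu=0$, the algorithm is single-loop but not single-timescale.

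## 5 Accelerated Method with Transported Momentum

Algorithm 1 forgets in every direction, although a short move of $\theta$ can substantially change only a few of them. A more selective correction regresses the new features on the old ones. For a move from $\theta$ to $\theta'$, put

$$M_\theta=K_\theta+\varepsilon^2I,\qquad \psi=\phi_{\theta'}-\phi_\theta,\qquad \Gamma=\mathbb E[\psi\phi_\theta^\top]M_\theta^{-1}.$$

We apply $I+\Gamma$ to the dual momentum error. The following routine estimates $\Gamma v$ without forming a matrix.

**Transport$(v;\theta,\theta')$.** Set $v_0=v$. For $j=0,1,\dots$, draw a fresh transition and evaluate $\phi_j=\phi_\theta$ and $\psi_j=\psi$ on it. Draw an independent $b_j\sim\mathrm{Bernoulli}(1-m/4)$, and set

$$v_{j+1}=R_jv_j,\qquad R_j=\frac{b_j}{1-m/4}\Big(I-\tfrac12(\phi_j\phi_j^\top+\varepsilon^2I)\Big).$$

Stop at the first $j$ with $b_j=0$, and return $w=\frac12\sum_{i\le j}\psi_i\phi_i^\top v_i$. This uses $4/m$ transitions in expectation.

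**Algorithm 2.** Initialize $z_0,q_0$ as in Algorithm 1. For $t=0,\dots,T-1$:

1. Set $y_0=z_t$ and $y_{j+1}=\mathrm{Step}(y_j;z_t,q_t,\xi_j)$ with fresh transitions. Let $\tilde z_t$ be uniform among $y_0,\dots,y_{N-1}$.
2. Set $z_{t+1}=z_t+\nu(\tilde z_t-z_t)$.
3. Let $\bar g(\cdot)$ be the mean of $\nabla f(\cdot;\xi)$ over $N$ fresh transitions. Compute
$$v=q_t-\bar g(z_t),\qquad w=\mathrm{Transport}(v^\omega;\theta_t,\theta_{t+1}),\qquad q'=\bar g(z_{t+1})+(1-\nu^2)\big(v+(0,w)\big).$$
4. Let $q_{t+1}$ be the mean of $q'$ over $n_t=\lceil1+\|\tilde\theta_t-\theta_t\|^2/(\eta m)\rceil$ independent runs of Line 3.

This algorithm has inner loops. It still evaluates each transition at no more than two points and then discards it.

### 5.1 Theoretical Results

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 2 with $\nu=\varepsilon/\sqrt{md_\varepsilon}$ and $N=\lceil1/(\eta^2m)\rceil$. Then (3) holds, and the expected number of transitions used is*

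$$O\left(\sqrt{\frac{d_\varepsilon}{\mu+\varepsilon^2}}\ \varepsilon^{-3}\right).$$

**Remark 4 (Comparisons).** The general bound in Table 1, applied to the regularized problem, is $m^{-3/2}\varepsilon^{-3}$. Since $d_\varepsilon\le2/m$, Theorem 2 improves its dependence on $m$ in every dimension. For bounded effective dimension, the gain is a factor of $1/m$, which is $\varepsilon^{-2}$ in the singular case.

## 6 Optimal Sample Complexity with Replay

Theorems 1 and 2 hold for any law of $\xi$, including the empirical law of a buffer $\xi_1,\dots,\xi_n$. Let $\mathfrak N_n$ be the metric (2) for that law. The buffer may be a stationary Markov chain with total-variation mixing time at most $\tau\ge1$. For i.i.d. data, take $\tau=1$.

**Theorem 3 (Upper Bound).** *Let Assumptions 1 and 2 hold, and let $\Theta$ lie in a ball of radius $D$. With probability at least $1-p$, every $z\in\Theta\times\Omega$ satisfies*

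$$\mathfrak N(z)\le\mathfrak N_n(z)+C\varepsilon_n,\qquad \varepsilon_n^2=\frac{\tau\,[\,d\log(n(D+3))+\log(1/p)\,]}{n}.$$

*Consequently, run either algorithm with $\mu=0$ on a buffer of $\tilde O(\tau d\varepsilon^{-2})$ transitions, sampling from it uniformly. A uniformly chosen iterate satisfies $\mathbb E\,\mathfrak N\le C\varepsilon$.*

**Theorem 4 (Lower Bound).** *For all $d,n\ge1$ and $\rho\in[0,1)$, there is a family of on-policy problems satisfying Assumptions 1 and 2 and differing only in their reward laws, with the following properties. On all of $\Theta$, we have $K_\theta\succeq I/(2d)$ and $J$ equals the MSPBE. Every estimator $\theta\in\Theta$ based on $n$ transitions satisfies, on some member of the family,*

$$\mathbb E\|\theta-\hat\theta\|\ge C^{-1}\min\{\sqrt{d/n},\ 1/\sqrt d\}.$$

Thus the optimal i.i.d. sample complexity is $\tilde\Theta(d\varepsilon^{-2})$ for $\varepsilon\le1/(C\sqrt d)$, whether or not singular covariances are allowed. The bound on the dual set, in contrast, cannot be removed.

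**Proposition 5.** *Let $\Omega=\mathbb R$ and $\Theta=[-1,1]$. For every $n$, there are two on-policy problems satisfying Assumption 2, with $K_\theta>0$, such that every estimator based on $n$ transitions has $\mathbb E|\theta-\hat\theta|\ge1/C$ on one of them.*

**Remark 5 (General Concave Problems).** Theorem 3 depends on the TD structure. Take $f=\omega(\xi+k\theta)$ on $[-1,1]^2$, where $\xi\in\{-1,1\}$ has mean $\pm k^2$ and $k>0$ is small. Then $J=k|\theta\pm k|$ and $|\theta-\hat\theta|=\min\{|\theta\pm k|,k/(2L)\}$. Accuracy $\varepsilon=k/(20L)$ requires distinguishing the two means, which takes $\Omega(\varepsilon^{-4})$ samples.

## 7 Proof Outlines

For a vector $(x,y)$, define a local norm and a fixed norm:

$$\|(x,y)\|_\theta^2=\|x\|^2+\|y\|_{M_\theta}^2,\qquad \|(x,y)\|_\circ^2=\|x\|^2+m\|y\|^2.$$

Their dual norms are $\|\cdot\|_{\theta,*}$ and $\|\cdot\|_{\circ,*}$. Let $z^*(\theta)=(\theta^*,\omega^*)$ be the saddle point on $\Theta\times\Omega$ of

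$$\Phi_\theta(x,y)=F(x,y)+L\|x-\theta\|^2-\tfrac{\varepsilon^2}2\|y\|^2.$$

With $z_t^*=z^*(\theta_t)$ and $e_t=q_t-\nabla F(z_t)$, put

$$U_t=\|z_t-z_t^*\|_{\theta_t^*},\quad X_t=\|\tilde z_t-z_t^*\|_{\theta_t^*},\quad Y_t=\|\tilde z_t-z_t\|_{\theta_t},\quad Q_t=\|e_t\|_{\theta_t,*}.$$

A bar denotes the expected sum of squares, as in $\bar U=\sum_{t<T}\mathbb EU_t^2$. Until $\eta$ is fixed, constants $C$ do not depend on it.

Appendix A shows that $\mathfrak N(z_t)\le U_t+6\varepsilon$ and $\bar U\le C(1/\nu+\bar X)$. Appendices B and C prove, for the respective algorithms,

$$\bar X\le C\big(1/\nu+\eta\bar U+\bar Q/\eta\big),\tag{4}$$

$$\bar Q\le C\big(T\varepsilon^2+\eta^2(\bar X+\bar U)\big).\tag{5}$$

All these sums are finite, by induction on the one-step bounds. Since $1/\nu\le T\varepsilon^2$, combining the inequalities gives

$$\bar X+\bar U\le C\eta(\bar X+\bar U)+CT\varepsilon^2/\eta.$$

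Fixing $\eta$ small enough yields

$$\bar X+\bar U\le CT\varepsilon^2,\tag{6}$$

which proves (3). Appendix D proves the results of Section 6.

## 8 Conclusions and Future Work

With a bounded dual set, smooth nonlinear TD learning needs no lower bound on its feature covariance, and its optimal sample complexity is $\tilde\Theta(d\varepsilon^{-2})$ at small $\varepsilon$. With $O(d)$ memory and no replay, $O(\sqrt d\,\varepsilon^{-4})$ transitions suffice. We have not shown that this online rate is optimal. It also remains open whether the transport can be implemented in a single loop.

# Supplementary Material

## A Preliminaries

### A.1 Basic Bounds

Let $u=\delta_\theta-\phi_\theta^\top\omega$. Then $|u|\le4$, $|f|\le7/2$, and

$$\nabla_\omega f=u\phi_\theta,\qquad \nabla_\theta f=(\phi_\theta^\top\omega)\nabla\delta_\theta+u\,\nabla^2V_\theta(s)\,\omega.$$

By the product rule, $\nabla_\theta f$ has norm at most $6$, is $11$-Lipschitz in $\theta$, and is $7$-Lipschitz in $\omega$. Also, $\nabla_\omega f$ is $7$-Lipschitz in $\theta$. Changing $\omega$ by $v$ changes it by at most $|\phi_\theta^\top v|$ in norm.

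Since $mI\preceq M_\theta\preceq2I$ and $m\le2$,

$$\|\cdot\|_\circ\le\|\cdot\|_\theta,\qquad \|\cdot\|_{\theta,*}\le\|\cdot\|_{\circ,*}\le\sqrt{2/m}\,\|\cdot\|_{\theta,*}.$$

For feasible $z=(\theta,\omega)$ and $z'$, the preceding bounds give

$$\mathbb E[\nabla_\omega f\,\nabla_\omega f^\top]\preceq16K_\theta,\qquad \mathbb E\|\nabla f(z;\xi)\|_{\theta,*}^2\le52d_\varepsilon,\tag{7}$$

$$\mathbb E\|\nabla f(z';\xi)-\nabla f(z;\xi)\|_{\circ,*}^2\le\frac Cm\|z'-z\|_\theta^2.\tag{8}$$

The triangle inequality in $L^2$ and $\|\phi_{\theta'}-\phi_\theta\|\le\|\theta'-\theta\|$ give

$$\|(x,y)\|_{\theta'}\le\|(x,y)\|_\theta+\|\theta'-\theta\|\,\|y\|.\tag{9}$$

This also holds with $\varepsilon=0$. Since $\Omega$ has diameter at most two, (9) implies $Y_t\le X_t+3U_t$.

Let $G_\theta=(\nabla_x\Phi_\theta,-\nabla_y\Phi_\theta)$. The function $\Phi_\theta$ is $L$-strongly convex in $x$ and quadratic in $y$ with Hessian $-M_x$. Hence, for feasible $w=(x,y)$ and $w'=(x',y')$,

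$$\Phi_\theta(x',y)-\Phi_\theta(x,y')\ge\langle G_\theta(w),w'-w\rangle+\tfrac12\|w'-w\|_x^2.\tag{10}$$

Adding the same inequality with $w$ and $w'$ exchanged gives

$$\langle G_\theta(w')-G_\theta(w),w'-w\rangle\ge\tfrac12\|w'-w\|_x^2.\tag{11}$$

These inequalities also hold with $\varepsilon=0$. In that case a saddle point still exists by the minimax theorem, because $\Omega$ is compact and the function is strongly convex in $x$. We use this saddle point as $\hat z=(\hat\theta,\hat\omega)$ in (2).

### A.2 Supporting Lemmas

**Lemma 6.** *Write $z^*=z^*(\theta)$. For every $\theta'\in\Theta$ and $z=(\theta,\omega)\in\Theta\times\Omega$,*

$$\|z^*(\theta')-z^*\|_{\theta^*}\le4L\|\theta'-\theta\|,\qquad \mathfrak N(z)\le\|z-z^*\|_{\theta^*}+6\varepsilon.$$

*Proof.* We have $G_{\theta'}=G_\theta-(2L(\theta'-\theta),0)$. Let $\Delta=z^*(\theta')-z^*$. The variational inequalities of the two saddle points and (11) give
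$$\tfrac12\|\Delta\|_{\theta^*}^2\le2L\|\theta'-\theta\|\,\|\Delta\|_{\theta^*},$$
which proves the first claim.

The same argument applied to $z^*$ and $\hat z$ gives
$$\tfrac12\|z^*-\hat z\|_{\hat\theta}^2\le\varepsilon^2\langle\hat\omega,\hat\omega-\omega^*\rangle\le2\varepsilon^2.$$
By (9), $\mathfrak N(z)\le\|z-\hat z\|_{\hat\theta}\le\|z-z^*\|_{\theta^*}+4\varepsilon+2\varepsilon$. ∎

**Lemma 7.** *Let $\nu\in(0,1]$ and $z_{t+1}=z_t+\nu(\tilde z_t-z_t)$, where $z_0$ and all $\tilde z_t$ are feasible. Then $U_t\le3$ and*
$$\sum_{t<T}U_t^2\le C/\nu+C\sum_{t<T}X_t^2.$$

*Proof.* Write $U_t^2=S_t^2+W_t^2$, where $S_t=\|\theta_t-\theta_t^*\|$ and $W_t$ is the dual part. Let $\Psi(\theta)=\min_x\max_y\Phi_\theta(x,y)$. The bound on $f$ gives $|\Psi|\le4$ and $LS_t^2\le8$. Also $W_t^2\le8$, so $U_t\le3$.

Use $\theta_t^*$ as a candidate in $\Psi(\theta_{t+1})$. Convexity of the squared norm gives
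$$\Psi(\theta_{t+1})-\Psi(\theta_t)\le L\big(\|\theta_{t+1}-\theta_t^*\|^2-S_t^2\big)\le L\nu(X_t^2-S_t^2).$$
Thus $\sum S_t^2\le C/\nu+\sum X_t^2$.

Next, $\|\theta_{t+1}-\theta_t\|\le\nu(X_t+S_t)$. By (9) and Lemma 6,
$$W_{t+1}\le(1-\nu)W_t+\nu X_t+3\|z_{t+1}^*-z_t^*\|_{\theta_t^*}\le(1-\nu)W_t+C\nu(X_t+S_t).$$
By convexity, $W_{t+1}^2\le(1-\nu)W_t^2+C\nu(X_t^2+S_t^2)$. Summing completes the proof. ∎

**Lemma 8.** *Fix feasible $z,\tilde z$ and a vector $q$, and define $z^*,e,U,X,Y,Q$ as in Section 7. Let $\tilde z^+=\mathrm{Step}(\tilde z;z,q,\xi)$ for a fresh $\xi$. If $\gamma=\eta m$ and $\eta$ is small enough, then*

$$\mathbb E\|\tilde z^+-z^*\|_\circ^2\le\|\tilde z-z^*\|_\circ^2-\tfrac\gamma2X^2+C\gamma\big(\eta U^2+Q^2/\eta\big).$$

*Proof.* Let $\hat G$ be the estimate of $G_\theta(\tilde z)$ used by Step, and set $h=\hat G-G_\theta(z^*)$. The point $z^*$ is fixed by the exact projected step, and projection is nonexpansive in each block. Therefore
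$$\|\tilde z^+-z^*\|_\circ^2\le\|\tilde z-z^*\|_\circ^2-2\gamma\langle h,\tilde z-z^*\rangle+\gamma^2\|h\|_{\circ,*}^2.$$

We have $\mathbb Eh=G_\theta(\tilde z)-G_\theta(z^*)+(e^\theta,-e^\omega)$. By (11) and (9),
$$\langle\mathbb Eh,\tilde z-z^*\rangle\ge\tfrac12X^2-Q(X+2U).$$
Applying (8) to the pairs $(z^*,\tilde z)$ and $(z,\tilde z)$ gives
$$\mathbb E\|h\|_{\circ,*}^2\le C(X^2+Y^2+Q^2)/m.$$
The claim follows from $\gamma^2/m=\gamma\eta$, $Y\le X+3U$, and $2Q(X+2U)\le\eta(X+2U)^2+Q^2/\eta$. ∎

## B Proofs for Algorithm 1

*Proof of Theorem 1.* Let $\mathbb E_t$ denote expectation conditional on the history before the transition of step $t$ is drawn. Both $z_{t+1}$ and $c_t$ are determined by this history.

We first prove (4). Put $A_t=\|\tilde z_t-z_t^*\|_\circ^2\le X_t^2$. Young's inequality and Lemma 6 give
$$A_{t+1}\le(1+\gamma/4)\|\tilde z_{t+1}-z_t^*\|_\circ^2+\frac{C\nu^2}\gamma(X_t^2+U_t^2).$$
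Since $\varepsilon\le\sqrt m$, we have $\nu\le\eta\gamma$. For small $\eta$, Lemma 8 then yields
$$\mathbb E_tA_{t+1}\le A_t-\tfrac\gamma8X_t^2+C\gamma(\eta U_t^2+Q_t^2/\eta).$$
Summing, with $A_0\le9$ and $1/\gamma\le1/\nu$, proves (4).

We next prove (5). Write $\zeta(z)=\nabla f(z;\xi)-\nabla F(z)$. Then
$$e_{t+1}=(1-c_t)e_t+c_t\zeta(z_{t+1})+(1-c_t)\big(\zeta(z_{t+1})-\zeta(z_t)\big).$$
Let $x_t=\|\theta_{t+1}-\theta_t\|/\sqrt m\le\nu Y_t/\sqrt m$. By (9), $\|\cdot\|_{\theta_t}\le(1+x_t)\|\cdot\|_{\theta_{t+1}}$, so $\|e_t\|_{\theta_{t+1},*}\le(1+x_t)Q_t$. The choice of $c_t$ ensures that
$$(1-c_t)(1+x_t)\le1-c.$$
The two noise terms have conditional mean zero. By (7), (8) and $c_t^2\le2c^2+2x_t^2$,
$$\mathbb E_tQ_{t+1}^2\le(1-c)Q_t^2+Cd_\varepsilon\big(c^2+\nu^2Y_t^2/m\big).$$
The initialization gives $\mathbb EQ_0^2\le52\varepsilon^2$. Since $cd_\varepsilon=\varepsilon^2$ and $d_\varepsilon\nu^2/(mc)=\eta^4$, summing gives
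$$\bar Q\le C(d_\varepsilon+T\varepsilon^2+\eta^4\bar Y).$$
Now (5) follows from $d_\varepsilon\le1/\nu\le T\varepsilon^2$ and $Y_t\le X_t+3U_t$.

Section 7 then gives (3). The algorithm uses $T+\lceil d_\varepsilon/\varepsilon^2\rceil$ transitions, as claimed. ∎

## C Proofs for Algorithm 2

The first lemma shows that transport never enlarges the stored error and has a dimension-free Frobenius bound.

**Lemma 9.** *Let $M=M_\theta$, $M'=M_{\theta'}$ and $\ell=\|\theta'-\theta\|$. For every $v$,*
$$\|(I+\Gamma)v\|_{M'^{-1}}\le\|v\|_{M^{-1}},\qquad \|\Gamma M^{1/2}\|_F\le\ell.$$

*Proof.* Put $a=M^{-1}v$. Then $(I+\Gamma)v=(\mathbb E[\phi_{\theta'}\phi_\theta^\top]+\varepsilon^2I)a$. For every $y$, Cauchy–Schwarz gives
$$y^\top(I+\Gamma)v=\mathbb E[(\phi_{\theta'}^\top y)(\phi_\theta^\top a)]+\varepsilon^2y^\top a\le\|y\|_{M'}\|a\|_M.$$
This proves the first claim.

For each coordinate $\psi^{(i)}$ of $\psi$, we likewise have $\|\mathbb E[\psi^{(i)}\phi_\theta]\|_{M^{-1}}^2\le\mathbb E(\psi^{(i)})^2$. Summing over $i$ gives $\|\Gamma M^{1/2}\|_F^2\le\mathbb E\|\psi\|^2\le\ell^2$. ∎

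**Lemma 10.** *Let $v$ be a random vector with $\mathbb E[vv^\top]\preceq\beta M$, and let $w=\mathrm{Transport}(v;\theta,\theta')$. Then*
$$\mathbb E[w\mid v]=\Gamma v,\qquad \mathbb E\|w\|^2\le9\beta\ell^2.$$

*Proof.* Continue the recursion indefinitely, noting that $v_j=0$ after the routine stops. The matrices $R_j$ are i.i.d. and symmetric. Since $0\preceq I-\frac12(\phi_j\phi_j^\top+\varepsilon^2I)\preceq I$ and $M\succeq mI$,
$$\mathbb ER_j=I-\tfrac12M,\qquad \mathbb ER_j^2\preceq\frac{I-M/2}{1-m/4}\preceq I-\tfrac14M.$$
In particular, $\mathbb E(R_j-I)^2\preceq\frac34M$.

The linear map $\mathcal T(\Sigma)=\mathbb E[R_j\Sigma R_j]$ preserves the semidefinite order, and $M\preceq4(I-\mathcal T(I))$. Telescoping gives
$$\sum_{j\ge0}\mathbb E[v_jv_j^\top]\preceq\beta\sum_{j\ge0}\mathcal T^j(M)\preceq4\beta I.\tag{12}$$

Define $D_j=\frac12\psi_j\phi_j^\top+\Gamma(R_j-I)$. Since $\sum_j(R_j-I)v_j=-v$ almost surely,
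$$w=\Gamma v+\sum_{j\ge0}D_jv_j.$$
The matrix $D_j$ is independent of $v$ and of all earlier draws, and $\mathbb ED_j=0$. The summands are therefore martingale differences. By Lemma 9,
$$\mathbb E\|D_j\|_F^2\le\tfrac12\ell^2+\tfrac32\operatorname{tr}(\Gamma M\Gamma^\top)\le2\ell^2.$$
Together with (12), this gives
$$\sum_j\mathbb E\|D_jv_j\|^2=\operatorname{tr}\Big(\mathbb E[D_0^\top D_0]\sum_j\mathbb E[v_jv_j^\top]\Big)\le8\beta\ell^2.$$
The martingale converges in $L^2$, which proves unbiasedness. Adding $\mathbb E\|\Gamma v\|^2\le\beta\ell^2$ proves the second claim. ∎

*Proof of Theorem 2.* Condition on $z_t,q_t$, and sum Lemma 8 over $N$ inner steps. Since $\|y_0-z_t^*\|_\circ\le U_t$ and $\gamma N\ge1/\eta$,
$$\mathbb E[X_t^2\mid z_t,q_t]\le C(\eta U_t^2+Q_t^2/\eta).$$
This proves (4).

Now condition on the history through Line 2, and consider one run of Line 3. Let $\bar\zeta=\bar g-\nabla F$. Then $v=e_t-\bar\zeta(z_t)$, and
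$$q'-\nabla F(z_{t+1})=(1-\nu^2)\big(e_t+(0,w)\big)+\nu^2\bar\zeta(z_{t+1})+(1-\nu^2)\big(\bar\zeta(z_{t+1})-\bar\zeta(z_t)\big).$$
By Lemma 10, this error has mean $(1-\nu^2)(e_t^\theta,(I+\Gamma)e_t^\omega)$. By Lemma 9, the mean has $\|\cdot\|_{\theta_{t+1},*}$-norm at most $(1-\nu^2)Q_t$.

By (7),
$$\mathbb E[v^\omega v^{\omega\top}]\preceq e_t^\omega e_t^{\omega\top}+\frac{16}NK_{\theta_t}\preceq\Big(Q_t^2+\frac{16}N\Big)M_{\theta_t}.$$
Put $\ell=\nu\|\tilde\theta_t-\theta_t\|\le\nu Y_t$. Lemma 10, (7) and (8) bound the variance of $q'$, in the norm $\|\cdot\|_{\theta_{t+1},*}$, by
$$\frac{27\ell^2}m\Big(Q_t^2+\frac{16}N\Big)+\frac{C\nu^4d_\varepsilon}N+\frac{C\nu^2Y_t^2}{mN}\ \le\ \frac{27\ell^2}mQ_t^2+C\eta^2\nu^2(\varepsilon^2+Y_t^2).$$
Here we used $1/N\le\eta^2m$ and $\nu^2md_\varepsilon=\varepsilon^2$.

Averaging $n_t$ runs divides the variance by $n_t$, and $\ell^2/(mn_t)\le\eta\nu^2$. For $\eta\le1/54$, removing the conditioning gives
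$$\mathbb EQ_{t+1}^2\le(1-\nu^2/2)\,\mathbb EQ_t^2+C\eta^2\nu^2(\varepsilon^2+\mathbb EY_t^2).$$
Moreover, $\mathbb EQ_0^2/\nu^2\le52md_\varepsilon\le104\le104\,T\varepsilon^2$. Summing proves (5), and Section 7 gives (3) and (6).

It remains to count transitions, with $\eta$ now fixed. By (6) and $\varepsilon^2\le m$,
$$\sum_{t<T}\mathbb En_t\le2T+\frac{\bar Y}{\eta m}\le CT.$$
The expected total is therefore $O(d_\varepsilon/\varepsilon^2+T/m)$. Since $d_\varepsilon\le2/m$, this is $O(\sqrt{d_\varepsilon/m}\,\varepsilon^{-3})$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 3

We use Bernstein's inequality for Markov chains. Let a stationary chain have mixing time at most $\tau\le n$, and let $|h|\le b$ and $\mathbb Eh^2\le v$. Then, with probability at least $1-2e^{-u}$,
$$\Big|\frac1n\sum_{i=1}^nh(\xi_i)-\mathbb Eh\Big|\le C\Big(\sqrt{\frac{\tau vu}n}+\frac{\tau bu}n\Big).\tag{13}$$
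This is Paulin's (2015) inequality for nonreversible chains, combined with his lower bound $1/(2\tau)$ on the pseudo-spectral gap. For i.i.d. data it is the classical inequality.

Since $\mathfrak N\le3$, we may assume $\varepsilon_n\le1$, which implies $\tau\le n$. Let $F_n$ and $K_{n,\theta}$ be the empirical objective and covariance, and let $\mathcal E=F_n-F$. We claim that, for $a=C\varepsilon_n$ and with probability at least $1-p$, all feasible arguments satisfy
$$\|\nabla_\theta\mathcal E(\theta,\omega)\|\le a,\qquad |\mathcal E(\theta,\omega')-\mathcal E(\theta,\omega)|\le a\|\omega'-\omega\|_{K_\theta}+a^2.\tag{14}$$

For the first bound, apply (13) to $\langle y,\nabla_\theta f\rangle$ with $y$ in a $1/2$-net of the unit sphere. For the second, use
$$|f(\theta,\omega';\xi)-f(\theta,\omega;\xi)|\le4|\phi_\theta^\top(\omega'-\omega)|.$$
This difference is bounded by $8$ and has second moment at most $16\|\omega'-\omega\|_{K_\theta}^2$. Take a union bound over $1/n$-nets of $\Theta$ and the two copies of $\Omega$. The logarithm of the total net size is at most $Cd\log(n(D+3))$. All functions in (14) are $C$-Lipschitz, including the seminorm by (9). Extending beyond the nets therefore costs $C/n\le C\varepsilon_n^2$, which proves the claim.

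Work on this event, and fix $z=(\theta,\omega)$. Let $(x,y)$ and $(x',y')$ be population and empirical saddle points of $\Phi_\theta$ with $\varepsilon=0$. Put
$$\Delta^2=\|x'-x\|^2+\|y'-y\|_{K_x}^2.$$
By (10), the population value of $\Phi_\theta(x',y)-\Phi_\theta(x,y')$ is at least $\Delta^2/2$. Its empirical value is at most zero. Hence
$$\tfrac12\Delta^2\le[\mathcal E(x,y')-\mathcal E(x,y)]+[\mathcal E(x,y)-\mathcal E(x',y)]\le2a\Delta+a^2,$$
so $\Delta\le5a$.

It remains to compare the dual seminorms. Let $v=\omega-y'$ and $\bar\omega=(\omega+y')/2$. Then
$$\mathcal E(x',\omega)+\mathcal E(x',y')-2\mathcal E(x',\bar\omega)=\tfrac14\big(\|v\|_{K_{x'}}^2-\|v\|_{K_{n,x'}}^2\big).$$
By (14), the left side is at most $a\|v\|_{K_{x'}}+2a^2$. Thus $\|v\|_{K_{x'}}\le\|v\|_{K_{n,x'}}+6a$. Using (9), we obtain
$$\|\theta-x\|\le\|\theta-x'\|+\Delta,\qquad \|\omega-y\|_{K_x}\le\|\omega-y'\|_{K_{n,x'}}+6a+3\Delta.$$
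These inequalities give $\mathfrak N(z)\le\mathfrak N_n(z)+Ca$.

For the last assertion, take $p=\varepsilon$ and apply Theorem 1 or 2 conditionally on the buffer. ∎

### D.2 Proof of Theorem 4

The states are $(j,\pm)$ for $0\le j\le d$. Each next state is drawn independently, with probability $1/4$ for each of $(0,\pm)$ and $1/(4d)$ for every other state. Set
$$V_\theta(j,\pm)=\pm\theta_j\quad(j\ge1),\qquad V_\theta(0,\pm)=\pm\frac{\|\theta\|^2}{2\sqrt d}.$$
The reward at $(0,\pm)$ is $\mp1$. At $(j,\pm)$ with $j\ge1$, it lies in $\{-1,1\}$ and has mean $\pm\beta_j$, where $\|\beta\|\le1/8$. Let $k=1+\sqrt d$, let $\Theta$ be the centered ball of radius $1/(4k)$, and let $\Omega$ be the unit ball. Assumptions 1 and 2 hold.

Since $\mathbb E[V_\theta(s')\mid s]=0$, direct calculation gives
$$g_\theta=\frac{\beta-H(\theta)}{2d},\qquad K_\theta=\frac{I+\theta\theta^\top}{2d},\qquad H(\theta):=\big(k+\tfrac12\|\theta\|^2\big)\theta.$$
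The unconstrained maximizer $\omega_\theta=(I+\theta\theta^\top)^{-1}(\beta-H(\theta))$ has norm at most $1/2$. Hence $J$ is the MSPBE, and
$$2d\,\nabla J(\theta)=-\Big[\big(k+\tfrac12\|\theta\|^2+\theta^\top\omega_\theta\big)I+\theta\theta^\top\Big]\omega_\theta.$$
The bracketed matrix is at least $\sqrt d\,I$, so
$$\|\nabla J(\theta)\|\ge\frac{\|\beta-H(\theta)\|}{4\sqrt d}.$$

On the boundary of $\Theta$, we have $\theta^\top(\beta-H(\theta))<0$. Thus $\theta^\top\omega_\theta<0$ and $\theta^\top\nabla J(\theta)>0$. Adding an outward normal therefore cannot shorten $\nabla J$, and optimality of $\hat\theta$ gives $\|\nabla J(\hat\theta)\|\le2L\|\theta-\hat\theta\|$. Since $H$ is $3\sqrt d$-Lipschitz on $\Theta$,
$$\|\beta-H(\theta)\|\le(8L+3)\sqrt d\,\|\theta-\hat\theta\|.\tag{15}$$

We finish with Assouad's argument. Draw $\beta$ uniformly from $\{-b,b\}^d$, where $b=\frac18\min\{\sqrt{d/n},1/\sqrt d\}$. Flipping one coordinate changes the law of the data by a Kullback–Leibler divergence of
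$$\frac n{2d}\,b\log\frac{1+b}{1-b}\le\frac{3nb^2}{2d}\le\frac3{128}.$$
By Pinsker's inequality, the total variation distance is less than $1/2$. Every estimator therefore satisfies $\mathbb E|\beta_j-H_j(\theta)|\ge b/2$ for each $j$. It follows that $\mathbb E\|\beta-H(\theta)\|\ge\sqrt d\,b/2$, and (15) completes the proof. ∎

### D.3 Proof of Proposition 5

Use the states $0,+,-$, with rewards $1,0,0$, and set
$$V_\theta(0)=\iota\theta,\qquad V_\theta(\pm)=\theta/2\pm\theta^2/8.$$
In problem $\pm$, each state is independently $\pm$ with probability $\iota^2$ and $0$ otherwise. Write $\varphi_\pm=1/2\pm\theta/4$. As $\iota\downarrow0$, we have $g_\theta/\iota\to1$ and $K_\theta/\iota^2\to1+\varphi_\pm^2$ in $C^2([-1,1])$. Hence
$$J_\pm\longrightarrow\frac1{2(1+\varphi_\pm^2)}\quad\text{in }C^2([-1,1]).$$

For small $\iota$, both functions are $L$-smooth, with $J_+'\le-1/50$ and $J_-'\ge1/50$. Every $\theta\le0$ then has $|\theta-\hat\theta|\ge1/(100L)$ in problem $+$, and the same holds for every $\theta\ge0$ in problem $-$.

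Choose $\iota$ so that also $2n\iota^2\le1/2$. With probability at least $1/2$, the data contain only state $0$. On this event the output has the same law in both problems, so it lies on the wrong side with conditional probability at least $1/2$ in one of them. In that problem, $\mathbb E|\theta-\hat\theta|\ge1/(400L)$. ∎
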